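# Dimension-Free Bayesian Differential Privacy for Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian differential privacy (BDP) rests on the expectation that typical records are much better protected than a worst-case bound suggests. For noisy gradient descent this can fail entirely. We show that a different mechanism makes it true for every loss function and every reference distribution that can be sampled. The mechanism keeps the worst-case privacy of the Gaussian mechanism, and matches its accuracy on every dataset up to a small bias. For records that are typical under the reference, its privacy loss depends neither on the number of parameters nor on the number of training steps. A matching lower bound determines the minimax excess risk of convex learning under BDP. In high dimension, where differential privacy allows no non-trivial guarantee, this risk is $\Theta\big(\sqrt{\ln(1/\delta)/(\varepsilon n)}\big)$.

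## 1. Introduction

Trained models can reveal which records were used to build them (Shokri et al., 2017). The standard protection is differential privacy (DP) (Dwork et al., 2006), usually obtained by adding Gaussian noise to clipped gradients (Abadi et al., 2016). Its price grows with the model. With $d$ parameters and $n$ records, excess risk $\alpha$ requires $\varepsilon$ of order at least $\sqrt d/(\alpha n)$, even for convex losses (Bassily et al., 2014).

Triastcyn and Faltings (2020) argued that this price is paid for unlikely records. Their *Bayesian differential privacy* keeps the dataset arbitrary but draws the differing record from a distribution $\mu$. They proposed to report two guarantees for one model, a worst-case $\varepsilon$ and a smaller $\varepsilon_\mu$ for typical data, and they estimated large gaps experimentally. The underlying question remained open: *how much more privacy can be guaranteed to typical records, without giving up accuracy or worst-case privacy?*

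In this paper, we answer this question for gradient-based learning. Our mechanism samples from a public reference distribution $\pi$, such as a generative model or a source of unlabelled data. The distribution $\mu$ may be unknown. We write $\mu\le e^I\pi$ if $\mu(E)\le e^I\pi(E)$ for all events $E$, and we set $\Lambda=\ln(1/\delta)$. The optimal guarantee in high dimension turns out to be

$$\varepsilon_\mu\asymp\frac{\sqrt{(I+\Lambda)\Lambda}}{\alpha^2 n}.$$

We assume nothing about the geometry of $\pi$, and gradients need not be small, sparse or of low rank.

We make three contributions:

- We construct a replacement for the Gaussian mechanism that attains this guarantee for any number of adaptive steps in any dimension. Its accuracy and worst-case privacy hold even if the reference is wrong (Theorems 1 and 2).
- We show that one choice of parameters serves all $\mu$ and $\delta$ simultaneously, at the cost of a factor $O(\ln(2+I+\Lambda))$ (Corollary 2).
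- We determine the minimax excess risk of convex learning under strong BDP up to a constant factor, jointly in $n,d,\varepsilon,\delta$ and $I$ (Theorem 3).

## 2. Related Work

Data-dependent guarantees have mostly been sought through better accounting of the Gaussian mechanism. Examples are the Bayesian accountant (Triastcyn and Faltings, 2020), individual accounting (Feldman and Zrnic, 2021; Koskela et al., 2023) and per-instance analysis (Thudi et al., 2024). Their gains depend on the gradients being favourable. We use the martingale argument behind individual accounting, but design the mechanism so that typical records must have a small cost.

The closest algorithms are private multiplicative weights (Hardt and Rothblum, 2010), the projection mechanism (Nikolov et al., 2013) and the vector-valued multiplicative weights of Ghazi et al. (2024). They replace dependence on the dimension by dependence on the logarithm of the size of the private domain. That logarithm is large for images or text, and infinite for continuous data. Reference distributions and public data can remove it (Haghtalab et al., 2020; Liu et al., 2021), but accuracy then requires the dataset to be well described by the reference. Public gradients have also been used to centre private ones (Nasr et al., 2023), and Ullah et al. (2024) study the limits of public data in private optimisation.

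We borrow the multiplicative update and the centring from this literature. We also use the idea behind the dense model theorem (Reingold et al., 2008): data either admit a model dominated by the reference, or put noticeable mass on a set that is rare under it. Our mechanism applies this dichotomy privately to individual records and charges only those in the rare set. Our lower bound combines fingerprinting (Bun et al., 2014; 2017) with the group privacy argument of Steinke and Ullman (2016).

Finally, Blanc et al. (2025) show that privacy measures obeying certain axioms are polynomially equivalent to DP for statistical tasks. There is no conflict with our results. Their axioms require privacy to survive arbitrary remappings of the domain, whereas BDP is tied to a distribution.

## 3. Motivation

We first explain why accounting alone is not enough. Suppose that $T$ average gradients are released with noise $\mathcal N(0,\tau^2\mathrm{Id})$, and that every individual gradient has norm one, as happens when clipping is active. The privacy loss of every record is then distributed exactly as $\mathcal N(V_G/2,V_G)$, where

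$$V_G=\frac{T}{n^2\tau^2}.$$

Typical records have no advantage for an accountant to find.

An informal example shows where an advantage can come from. Let $\pi$ be uniform on the unit sphere in very high dimension, and let the records share a bias of length $\alpha$ in an unknown direction. Estimating their mean to accuracy $\alpha$ requires noise of about $\alpha/\sqrt d$ per coordinate.

Now release the mean with much larger noise, of about $\alpha^2/\sqrt\Lambda$ per coordinate. The result $y$ is useless as an estimate. However, the inner product $\langle y,x\rangle$ sees only one direction of the noise. It is close to $\alpha^2$ for the biased records and close to zero for $x\sim\pi$. This cheap release therefore identifies a region that contains the biased records and is very rare under $\pi$. The expensive, accurate release can be restricted to that region.

The next section does this for arbitrary data and adaptively chosen gradients.

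## 4. The Bayesian Gradient Mechanism

We recall the privacy notion, describe the mechanism and state its guarantees. Proofs are given in the appendix.

### 4.1 Definition

Datasets are finite multisets from a measurable space $\mathcal X$. Adjacent datasets have the form $D$ and $D'=D\cup\{x'\}$. The privacy loss of an algorithm $\mathcal A$ at outcome $w$ is $L(w,D,D')=\ln\frac{p(w|D)}{p(w|D')}$.

**Definition 1** (Strong BDP; Triastcyn and Faltings, 2020). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-strong BDP for $\mu$ if, for every dataset $D$,

$$\Pr_{x'\sim\mu,\;w\sim\mathcal A(D)}[L(w,D,D')\ge\varepsilon]\le\delta
\quad\text{and}\quad
\Pr_{x'\sim\mu,\;w\sim\mathcal A(D')}[L(w,D',D)\ge\varepsilon]\le\delta .$$

This implies their weak notion of BDP. If both inequalities hold for every fixed $x'$, then $\mathcal A$ is $(\varepsilon,\delta)$-DP.

We consider the following interaction. At step $t=1,\dots,T$, an analyst who has seen all earlier releases chooses a measurable map $g_t:\mathcal X\to\mathbb R^d$ with $\|g_t(x)\|\le1$. In learning, this is the clipped gradient at the current model. The mechanism returns an estimate $\hat g_t$ of

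$$\bar g_t=\frac1n\sum_{x\in D}g_t(x).$$

The number $n$ is public. We require accuracy when $|D|=n$, and privacy of the entire transcript for datasets of every size.

### 4.2 Mechanism

The mechanism has the following parameters:

- thresholds $B_1<\dots<B_J$ with $B_j\ge16^{j-1}$;
- privacy budgets $v_1,\dots,v_J>0$;
- a noise level $\tau>0$ and a number $M\ge1$ of reference samples.

We assume that

$$S:=\frac1n\Big(\sum_{j=1}^J\frac{B_j}{v_j}\Big)^{1/2}\le1 .$$

Each query is processed for $R=\lceil4n^2\max_jv_j/T\rceil$ consecutive rounds, giving $N=RT$ rounds in total. Set

$$\sigma_j^2=\frac{5N}{n^2v_j},\qquad \eta_j=\frac{S}{\sigma_j^2},\qquad \gamma_j=\frac1{\sigma_j\sqrt N}.$$

Then $\sigma_j^2\ge16$, $\eta_j\le1/16$ and $\gamma_j\le1$.

The state at round $s$ consists of a *score* $u_s:\mathcal X\to\mathbb R$ and counters $\nu_1,\dots,\nu_J\in[0,1]$. All are initially zero. The *level* of a point is

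$$\ell_s(x)=\min\{j:\ \max_{r\le s}u_r(x)<B_j\},$$

or $J+1$ if there is no such $j$. Levels never decrease. The measure $e^{u_s}\pi$ serves as a model of the data, and points move up when the model needs too much weight on them.

**Round $s$, with current query $g$:**

1. Draw and publish $M$ fresh samples from $\pi$. For $j\le J$, let $a_j$ be the mean of $g$ over the samples at level $j$, weighted by $e^{u_s}$. Set $a_j=0$ if there are none, and set $a_{J+1}=0$. Write $c(x)=g(x)-a_{\ell_s(x)}$, so that $\|c(x)\|\le2$.

2. Compute
$$e_j=\frac1n\sum_{x\in D:\ \ell_s(x)=j}c(x),\qquad e_{\ge j}=\sum_{i=j}^Je_i,\qquad r_j=\frac{|\{x\in D:\ell_s(x)>j\}|}{n}.$$

3. Let $\Pi$ be the projection onto the ball of radius 2. With independent noise, publish
$$y_j=\Pi e_{\ge j}+\mathcal N(0,\sigma_j^2\mathrm{Id}),\qquad \hat r_j=r_j+\mathcal N(0,\sigma_j^2)\qquad(j\le J),$$
$$z=e_{J+1}+\mathcal N(0,R\tau^2\mathrm{Id}).$$

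4. The answer of the round is $a_1+\sum_{j=1}^J\nu_j(a_{j+1}-a_j)+z$.

5. For each $x$ at a level $j\le J$, set
$$u_{s+1}(x)=u_s(x)+\eta_j\langle y_j,c(x)\rangle-3\eta_j^2\sigma_j^2 .$$
Scores at level $J+1$ are unchanged. Replace $\nu_j$ by $(1-\gamma_j)\nu_j+\gamma_j\hat r_j$, clipped to $[0,1]$.

The estimate $\hat g_t$ is the average of the $R$ answers to $g_t$.

The state is a function of the public transcript, and a score is evaluated by replaying that transcript. The running time is polynomial in $N,M,J,n,d$ and the time needed to evaluate a query. The case $J=1$ suffices for every result except Corollary 2.

**Theorem 1** (Accuracy). *For every $\pi$, every dataset of size $n$ and every adaptive analyst,*

$$\hat g_t=\bar g_t+b_t+\xi_t,\qquad \frac1T\sum_{t=1}^T\mathbb E\|b_t\|^2\le300\,S .$$

*Here $\xi_t\sim\mathcal N(0,\tau^2\mathrm{Id})$ conditionally on $g_t$, $b_t$ and all earlier steps.*

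### 4.3 Privacy Accounting

Write $V_j=v_1+\dots+v_j$ and

$$\varepsilon(V,\delta)=V/2+\sqrt{2V\ln(1/\delta)} .$$

The Gaussian mechanism with noise $\tau$ is $(\varepsilon(V_G,\delta),\delta)$-DP.

**Theorem 2** (Privacy). *For every adaptive analyst and every $\delta\in(0,1)$, the following hold.*

*(a) The transcript is $(\varepsilon(V_G+V_J,\delta),\delta)$-strong BDP for every distribution. In particular, it is DP with these parameters.*

*(b) Let $j\le J$ and $\sqrt M\ge n^2V_je^{B_j}$. Suppose that $\mu(E)\le e^I\pi(E)+\beta$ for all events $E$. With $\varepsilon=\varepsilon(V_j,\delta)$, the transcript is*

$$\big(\varepsilon,\ \delta+e^{\varepsilon}(2e^{I-B_j}+\beta)\big)\text{-strong BDP for }\mu .$$

Neither $d$, $T$ nor $\tau$ appears in part (b) or in the bias bound of Theorem 1.

### 4.4 Discussion

#### 4.4.1 Relation to DP

Triastcyn and Faltings (2020) suggest describing privacy by a curve over percentiles of the population. Our proof gives such a curve. Under the conditions of part (b), suppose that $\beta=0$, $\varepsilon(V_j,\delta)\le1$ and $B_j\ge I+\ln(6/(\rho\delta))$. Then, for each $D$, all but a $\mu$-fraction $\rho$ of possible records receive the guarantee $(\varepsilon(V_j,\delta),2\delta)$. This follows from Lemma 1, inequality (4) and Markov's inequality.

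Records that are atypical under $\pi$ may receive only the worst-case guarantee of part (a). If the reference is poor, this can include the whole dataset. Some reference is unavoidable, since BDP for all distributions includes point masses and so implies DP.

#### 4.4.2 Relation to the Bayesian Accountant

The Bayesian accountant estimates its guarantee from the private data. The bounds of Theorem 2 are fixed before training, so they have no estimation error and can be published freely. In exchange, we need samples from $\pi$.

The reference need not contain what we want to learn. For instance, let $\pi$ pair the true feature distribution with a uniformly random label among $K$ classes. Then $\mu\le K\pi$ for every labelling rule, so $I=\ln K$.

## 5. Evaluation

Our evaluation is analytical. We first tune the mechanism for a long sequence of queries, and then apply it to learning.

### 5.1 Composition

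**Corollary 1** (A prescribed guarantee). *Fix $I\ge0$, $\varepsilon_\mu\in(0,1]$ and $\delta\in(0,1/2]$, and suppose that*

$$\alpha^2:=\frac{300\sqrt{8\,(I+\ln(12/\delta))\ln(2/\delta)}}{\varepsilon_\mu n}\le1 .$$

*For all $d,T,\tau$, the mechanism can be run with mean squared bias at most $\alpha^2$ so that it is $(\varepsilon_\mu,\delta)$-strong BDP for every $\mu\le e^I\pi$. Its worst-case budget is $V_G+\varepsilon_\mu^2/(8\ln(2/\delta))$, and $M=\mathrm{poly}(n,e^I,1/\delta)$.*

The quality of the reference is usually unknown. Several levels allow the mechanism to adapt to it.

**Corollary 2** (All distributions at once). *There is an absolute constant $C$ with the following property. For all $\alpha\in(0,1]$ and $d,T,\tau$, there is a mechanism with mean squared bias at most $\alpha^2$ and worst-case budget at most $2V_G$. Simultaneously for all $I\ge0$, $\delta\in(0,1/2]$ and $\mu\le e^I\pi$, it is $(\varepsilon_\mu,\delta)$-strong BDP with*

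$$\varepsilon_\mu=C\,\frac{\sqrt{(I+\Lambda)\Lambda}\;\ln(2+I+\Lambda)}{\alpha^2n},$$

*whenever this quantity is at most 1.*

### 5.2 Learning

Let $f(\theta,x)$ be a loss with (sub)gradients of norm at most one, and let $F(\theta)=\frac1n\sum_{x\in D}f(\theta,x)$.

**Corollary 3.** *Run gradient descent with step size $h$ on the estimates $\hat g_t$, with mean squared bias at most $\alpha^2\le1$.*

*(a) If $f$ is convex on the unit ball, then projected descent from the origin with $h=(T(4+\tau^2d))^{-1/2}$ has an average iterate $\bar\theta$ satisfying*

$$\mathbb EF(\bar\theta)-\min F\le\frac2{\sqrt T}+\frac{\sqrt d}{n\sqrt{V_G}}+2\alpha .$$

*(b) If $F$ is $H$-smooth on $\mathbb R^d$, possibly non-convex, and $h\le1/H$, then*

$$\frac1T\sum_t\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2(F(\theta_1)-\inf F)}{hT}+Hh\tau^2d+\alpha^2 .$$

Apart from their last terms, these are the usual bounds for noisy gradient descent. Table 1 gives the resulting comparison.

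**Table 1.** Privacy at excess risk $\alpha$ for convex losses, up to constants, when $\alpha^2d\ge I+\Lambda$ and the entries are at most 1. The Gaussian row is for gradients of norm one.

| Mechanism | Worst-case $\varepsilon$ | Bayesian $\varepsilon_\mu$ |
|---|---|---|
| Gaussian | $\sqrt{d\Lambda}/(\alpha n)$ | $\sqrt{d\Lambda}/(\alpha n)$ |
| This paper | $\sqrt{d\Lambda}/(\alpha n)$ | $\sqrt{(I+\Lambda)\Lambda}/(\alpha^2n)$ |

The Bayesian guarantee cannot be improved, even by an algorithm that knows $\pi$ exactly and offers no worst-case privacy. Define

$$\mathcal R=\sup_{\mathcal X,\pi,f}\ \inf_{\mathcal A}\ \sup_{|D|=n}\ \big(\mathbb EF(\mathcal A(D))-\min F\big).$$

Here $f$ ranges over convex losses on the unit ball of $\mathbb R^d$ with subgradients of norm at most one. The algorithm $\mathcal A$ must be $(\varepsilon,\delta)$-strong BDP for every $\mu\le e^I\pi$.

**Theorem 3** (Minimax risk). *There is an absolute constant $C_0$ such that, for $n\ge16$, $\varepsilon\in(0,1]$, $0<\delta\le n^{-C_0}$, $d\ge\Lambda$ and $I\ge0$,*

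$$\mathcal R=\Theta\left(\min\left\{1,\ \frac{\sqrt{d\Lambda}}{\varepsilon n},\ \frac{((I+\Lambda)\Lambda)^{1/4}}{\sqrt{\varepsilon n}}\right\}\right).$$

For large $I$, this is the rate of DP, which is constant once $d\Lambda\ge(\varepsilon n)^2$. For $I=0$, which is BDP for a single distribution, the risk is $O(\sqrt{\Lambda/(\varepsilon n)})$ in every dimension. Thus, in high dimension and for $\Lambda\ll\varepsilon n$, no distribution of the differing record is as hard as the worst case.

## 6. Conclusion

We have shown that typical records can be guaranteed a privacy loss that is independent of model size and training length. Every record keeps the protection of the Gaussian mechanism, and accuracy holds on every dataset. For convex learning, the resulting rate is optimal under strong BDP.

Several limitations remain. The mechanism uses full batches, the number of reference samples is exponential in the largest threshold, and the constants are not optimised. We have run no experiments. We also do not know whether the logarithmic factor in Corollary 2 is necessary.

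## Appendix

## A. Proofs

We omit the round index where it is clear. The *history* of a round includes its query and reference samples, but not its Gaussian noise.

### A.1 Proof of Theorem 1

Since $|D|=n$, we have $\|e_{\ge j}\|\le2$, so $\Pi$ has no effect. Summing $g(x)=a_{\ell_s(x)}+c(x)$ over the dataset gives

$$\bar g=a_1+\sum_{j=1}^Jr_j(a_{j+1}-a_j)+e_{\ge1}+e_{J+1}.$$

The answer of round $s$ is therefore $\bar g$, plus the noise in $z$, plus

$$b^{(s)}=-e_{\ge1}+\sum_{j=1}^J(\nu_j-r_j)(a_{j+1}-a_j).\tag{1}$$

Let $b_t$ and $\xi_t$ be the averages of $b^{(s)}$ and of the noise in $z$ over the rounds of step $t$. The query is fixed during these rounds, and the state update does not use $z$. Hence $\xi_t$ has the stated conditional distribution. We bound the two parts of (1) separately.

**The residual.** Fix $x\in D$ and $j\le J$. The rounds in which $x$ has level $j$ form an interval $\mathcal T$, which we may assume to be non-empty. Write $A_s=\eta_j\langle y_j,c(x)\rangle$ for $s\in\mathcal T$.

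At the first round of $\mathcal T$ the score of $x$ is non-negative, because it is either the initial score or has just crossed a threshold. At the last round $s^*$ the score is below $B_j$. The total increase of the score over $\mathcal T$ is thus at most $B_j+A_{s^*}$. Since $A\le1+A^2/4$ for every real $A$, and $B_j\ge1$,

$$\sum_{s\in\mathcal T}(A_s-3\eta_j^2\sigma_j^2)\le2B_j+\frac14\sum_{s\in\mathcal T}A_s^2 .$$

Dividing by $\eta_j$ and using $\eta_j\sigma_j^2=S$, we obtain

$$\sum_{s\in\mathcal T}\langle y_j,c(x)\rangle\le\frac{2B_j}{\eta_j}+\sum_{s\in\mathcal T}\Big(3S+\frac{A_s^2}{4\eta_j}\Big).$$

The history determines whether $s\in\mathcal T$. Given the history,

$$\mathbb EA_s^2\le\eta_j^2(16+4\sigma_j^2)\le5\eta_jS .$$

Each term of the last sum therefore has conditional expectation at most $5S$.

Now sum over $j$, average over $x\in D$ and take expectations. A record has only one level in each round, and $y_j$ has conditional mean $e_{\ge j}$. Hence

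$$\sum_{s=1}^N\mathbb E\sum_{j=1}^J\langle e_{\ge j},e_j\rangle\le\sum_{j=1}^J\frac{2B_j}{\eta_j}+5SN=15SN,$$

where we used $1/\eta_j=5N/(Sn^2v_j)$ and the definition of $S$. With $e_{\ge J+1}=0$, we have the identity

$$2\langle e_{\ge j},e_j\rangle=\|e_{\ge j}\|^2-\|e_{\ge j+1}\|^2+\|e_j\|^2 .$$

Summing it over $j$ shows that $2\sum_j\langle e_{\ge j},e_j\rangle\ge\|e_{\ge1}\|^2$. Consequently,

$$\frac1N\sum_{s=1}^N\mathbb E\|e_{\ge1}\|^2\le30S.\tag{2}$$

**The counters.** Fix $j$ and let $m_s=\mathbb E(\nu_{j,s}-r_{j,s})^2$, so that $m_1=0$. Both quantities lie in $[0,1]$, and $r_{j,s}$ is non-decreasing in $s$. Clipping cannot increase the distance to $r_{j,s}$. Moving the target from $r_{j,s}$ to $r_{j,s+1}$ increases the squared distance by at most $2(r_{j,s+1}-r_{j,s})$. Thus

$$m_{s+1}\le(1-\gamma_j)m_s+\gamma_j^2\sigma_j^2+2\,\mathbb E(r_{j,s+1}-r_{j,s}).$$

Summing over $s$ gives $\gamma_j\sum_{s\le N}m_s\le N\gamma_j^2\sigma_j^2+2=3$. Therefore

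$$\frac1N\sum_{s=1}^Nm_s\le\frac{3\sqrt5}{n\sqrt{v_j}}\le\frac{7S}{\sqrt{B_j}}\le\frac{7S}{4^{j-1}}.\tag{3}$$

**Conclusion.** Since $\|a_{j+1}-a_j\|\le2$, Minkowski's inequality and (1)–(3) give

$$\Big(\frac1N\sum_s\mathbb E\|b^{(s)}\|^2\Big)^{1/2}\le\sqrt{30S}+2\sqrt{7S}\sum_{j\ge1}2^{-(j-1)}\le\sqrt{300S}.$$

By convexity of the squared norm, the same bound holds for the averages $b_t$. ∎

### A.2 Proof of Theorem 2

We first show that high levels are rare under the reference.

**Lemma 1.** *If $\sqrt M\ge n^2V_je^{B_j}$, then on any input dataset,*

$$\mathbb E\,\pi\{x:\ell_{N+1}(x)>j\}\le2e^{-B_j}.$$

*Proof.* Let $\tilde u_s(x)$ be the score of $x$, frozen once its level exceeds $j$. Set $W_s=\int e^{\tilde u_s}d\pi$, so that $W_1=1$.

Consider a point at level $i\le j$ in round $s$. Write $P=\Pi e_{\ge i}$, so that $|\eta_i\langle P,c(x)\rangle|\le4\eta_i\le1$. Given the history, the Gaussian moment generating function yields

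$$\begin{aligned}
\mathbb E\,e^{u_{s+1}(x)-u_s(x)}
&\le\exp\big(\eta_i\langle P,c(x)\rangle+2\eta_i^2\sigma_i^2-3\eta_i^2\sigma_i^2\big)\\
&\le e^{-16\eta_i^2}\big(1+16\eta_i^2+\eta_i\langle P,c(x)\rangle\big).
\end{aligned}$$

The second line uses $\sigma_i^2\ge16$ and $e^a\le1+a+a^2$ for $|a|\le1$. Integrating over level $i$, we find that its expected contribution to $W_{s+1}-W_s$ is at most $2\eta_i\|\zeta_i\|$, where

$$\zeta_i=\int_{\ell_s=i}e^{u_s}(g-a_i)\,d\pi .$$

Let $\hat\pi$ be the empirical measure of this round's reference samples. By the definition of $a_i$, the same integral against $\hat\pi$ vanishes. Hence

$$\zeta_i=\int_{\ell_s=i}e^{u_s}g\,d(\pi-\hat\pi)-a_i\int_{\ell_s=i}e^{u_s}\,d(\pi-\hat\pi).$$

Both integrands are fixed before the samples are drawn and have norm at most $e^{B_i}$. Each integral thus has second moment at most $e^{2B_i}/M$. Since $\|a_i\|\le1$, we get $\mathbb E\|\zeta_i\|\le2e^{B_i}/\sqrt M$.

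Summing over rounds and levels, and using $N\eta_i=Sn^2v_i/5\le n^2v_i/5$,

$$\mathbb EW_{N+1}\le1+\sum_{i\le j}\frac{4N\eta_ie^{B_i}}{\sqrt M}\le2 .$$

Every point above level $j$ has frozen score at least $B_j$, which proves the lemma. ∎

*Proof of Theorem 2.* Fix $D$ and $x'$. Given the same history, the releases of a round under $D$ and $D'$ are Gaussians with the same covariance. Let $\Delta_s$ be the difference of their means, with each coordinate divided by its standard deviation.

If $\ell_s(x')=\ell\le J$, then $x'$ affects only the $y_i$ with $i\le\ell$ and the $\hat r_i$ with $i<\ell$. It shifts their means by at most $2/n$ and $1/n$, respectively. Thus

$$\|\Delta_s\|^2\le\sum_{i\le\ell}\frac5{n^2\sigma_i^2}=\frac{V_\ell}N .$$

If $\ell_s(x')=J+1$, then $x'$ affects only the $\hat r_i$ and $z$, each by at most $1/n$. In this case $\|\Delta_s\|^2\le(V_J+V_G)/N$.

In either direction, the privacy loss has the form

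$$L=\sum_s\big(\pm\langle\Delta_s,G_s\rangle+\tfrac12\|\Delta_s\|^2\big),$$

where $G_s$ is standard Gaussian given the history. For $\lambda>0$, the partial products of $\exp(\pm\lambda\langle\Delta_s,G_s\rangle-\lambda^2\|\Delta_s\|^2/2)$ form a martingale of mean one. If $\sum_s\|\Delta_s\|^2\le V$ always holds, then Markov's inequality with $\lambda=\sqrt{2\ln(1/\delta)/V}$ gives

$$\Pr[L\ge\varepsilon(V,\delta)]\le\delta .$$

Taking $V=V_J+V_G$ proves (a).

For (b), let $L^{j}$ be the part of $L$ from rounds with $\ell_s(x')\le j$. These rounds form an initial segment that ends at a stopping time. The same argument gives $\Pr[L^j\ge\varepsilon]\le\delta$ in both directions, with $\varepsilon=\varepsilon(V_j,\delta)$.

Let $\mathcal E$ be the event $\ell_{N+1}(x')>j$, and let $p(x')=\Pr_D[\mathcal E]$. Outside $\mathcal E$ we have $L=L^j$. Under $D$, therefore, $\Pr[L\ge\varepsilon]\le\delta+p(x')$.

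Under $D'$, the stopped transcript has likelihood ratio $e^{L^j}$ with respect to its law under $D$, and it determines $\mathcal E$. Hence $\Pr_{D'}[\mathcal E,\ L^j<\varepsilon]\le e^\varepsilon p(x')$. In both directions,

$$\Pr[L\ge\varepsilon\mid x']\le\delta+e^\varepsilon p(x').\tag{4}$$

Finally, the transcript on $D$ does not depend on $x'$. By Fubini's theorem and Lemma 1,

$$\mathbb E_{x'\sim\mu}\,p(x')=\mathbb E\,\mu\{\ell_{N+1}>j\}\le2e^{I-B_j}+\beta .$$

Averaging (4) over $x'$ completes the proof. ∎

### A.3 Proofs of Corollaries

We use the following observation. If $\varepsilon\le1$, $\delta\le1/2$ and $V\le\varepsilon^2/(8\ln(2/\delta))$, then $\varepsilon(V,\delta/2)\le\varepsilon$.

*Proof of Corollary 1.* Take

$$J=1,\qquad B_1=I+\ln(12/\delta),\qquad v_1=\frac{\varepsilon_\mu^2}{8\ln(2/\delta)},\qquad M=\lceil(n^2v_1e^{B_1})^2\rceil .$$

Then $300S=\alpha^2$. Theorem 2(b), applied with $\delta/2$, has failure probability at most $\delta/2+2e\delta/12<\delta$. The other claims follow from Theorems 1 and 2(a). ∎

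*Proof of Corollary 2.* For $j\ge1$, set

$$B_j=16^j,\qquad v_j=2j^2B_j\Big(\frac{300}{\alpha^2n}\Big)^2 .$$

Let $J$ be the largest index with $V_J\le V_G$, and take $M=\lceil(n^2V_Je^{B_J})^2\rceil$. If there is no such index, set $J=0$ and use the Gaussian mechanism. Since $\sum_j1/(2j^2)<1$, we have $300S\le\alpha^2$. The worst-case budget is at most $2V_G$.

Given $I$ and $\delta$, let $j\ge1$ be least with $B_j\ge I+\ln(12/\delta)$. Then $B_j=O(I+\Lambda)$, $j=O(\ln(2+I+\Lambda))$ and $V_j\le2v_j$. For large enough $C$, it follows that $2V_j\le\varepsilon_\mu^2/(8\ln(2/\delta))$.

If $j\le J$, apply Theorem 2(b) as in Corollary 1. If $j>J$, then $V_G<V_{J+1}\le V_j$, and the worst-case guarantee already gives the claim. ∎

*Proof of Corollary 3.* (a) Let $\theta^*$ be a minimiser. Expanding $\|\theta_{t+1}-\theta^*\|^2$ and summing over $t$ gives

$$\sum_t\langle\hat g_t,\theta_t-\theta^*\rangle\le\frac1{2h}+\frac h2\sum_t\|\hat g_t\|^2 .$$

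By Theorem 1, the average of $\mathbb E\|\hat g_t\|^2$ is at most $4+\tau^2d$. The noise $\xi_t$ contributes zero to the expected left-hand side, and $|\langle b_t,\theta_t-\theta^*\rangle|\le2\|b_t\|$. By convexity, the expected excess risk is at most $\sqrt{(4+\tau^2d)/T}+2\alpha$. It remains to substitute $\tau^2/T=1/(n^2V_G)$.

(b) Condition on $\theta_t$ and $b_t$, and write $\nabla=\nabla F(\theta_t)$. Smoothness and $h\le1/H$ give

$$\begin{aligned}
\mathbb EF(\theta_{t+1})-F(\theta_t)
&\le-h\langle\nabla,\nabla+b_t\rangle+\tfrac h2\|\nabla+b_t\|^2+\tfrac12Hh^2\tau^2d\\
&=-\tfrac h2\|\nabla\|^2+\tfrac h2\|b_t\|^2+\tfrac12Hh^2\tau^2d .
\end{aligned}$$

Take expectations and sum over $t$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** The constant output $0$ has excess risk at most one. The Gaussian mechanism with $V_G=\varepsilon^2/(8\ln(2/\delta))$ gives the second term, by Corollary 3(a) with no bias and large $T$. The third term follows from Corollaries 1 and 3(a) with $\tau^2=1/d$ and large $T$. If the condition $\alpha\le1$ of Corollary 1 fails, then the third term is $\Omega(1)$ and the constant output suffices.

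**Lower bound.** We use the fingerprinting lemma of Bun et al. (2017), and include its short proof.

**Lemma 2.** *Let $p$ be uniform on $[-1,1]$. Given $p$, let $X_1,\dots,X_m\in\{\pm1\}$ be independent with mean $p$. Every randomised function $Y\in[-1,1]$ of $X_1,\dots,X_m$ satisfies*

$$\mathbb E\Big[(Y-p)\sum_i(X_i-p)\Big]+\mathbb E(Y-p)^2\ge\tfrac13 .$$

*Proof.* Let $\phi(p)=\mathbb E[Y\mid p]$. Differentiating the likelihood shows that the first term equals $\mathbb E[(1-p^2)\phi'(p)]$. By integration by parts, this is $2\,\mathbb E[p\,\phi(p)]$. The second term is at least $\frac13-2\,\mathbb E[p\,\phi(p)]$. ∎

*Parameters.* Let $\lambda=\lfloor2^{-21}\Lambda\rfloor$. For large enough $C_0$, we have $\lambda>2\ln(144n^2)$ and $2n\le e^{\Lambda/4}$. Set

$$k=\min\{\lfloor\lambda/(4\varepsilon)\rfloor,\ \lfloor n/16\rfloor\}\ge1 .$$

Let $m$ be the largest integer such that

$$mk\le n\qquad\text{and}\qquad q:=1152\lambda m^2\le\min\{d,\ I+\Lambda/4\}.$$

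The value $16$ is feasible, so $m\ge16$. Finally, set

$$K=\min\{\lfloor d/q\rfloor,\ \lfloor n/(mk)\rfloor\}\ge1,\qquad \kappa=\sqrt K\,mk/n\le1 .$$

We show that $\mathcal R\ge\kappa/96$.

*The problem.* Let $\mathcal X=([K]\times\{\pm1\}^q)\cup\{\bot\}$, and let $\pi$ be uniform on $\mathcal X$. Choose $K$ disjoint blocks of $q$ coordinates in $\mathbb R^d$. Let $g(b,x)$ equal $x/\sqrt q$ on block $b$ and zero elsewhere, and let $g(\bot)=0$. The loss

$$f(\theta,x)=-\tfrac12\langle\theta,g(x)\rangle+\tfrac\kappa4\|\theta\|^2$$

is convex and has gradients of norm at most one on the unit ball.

*BDP implies DP on this domain.* We have $|\mathcal X|\le2n\,2^q\le e^{I+\Lambda/2}$. For any $x\in\mathcal X$, give $x$ mass $\min\{1,e^I/|\mathcal X|\}\ge\sqrt\delta$ and spread the remaining mass uniformly over the other points. This distribution satisfies $\mu\le e^I\pi$. Conditioning on $x'=x$ in Definition 1 shows that every admissible $\mathcal A$ is $(\varepsilon,\sqrt\delta)$-DP.

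*The dataset.* Independently for each block $b$, draw $p_b$ uniformly from $[-1,1]^q$. Then draw $X_{b,1},\dots,X_{b,m}$ independently from the product distribution on $\{\pm1\}^q$ with mean $p_b$. Let $D$ contain $k$ copies of each $(b,X_{b,i})$, padded with $\bot$ to size $n$.

On block $b$, the mean $\bar g$ equals $\frac{mk}{n\sqrt q}\bar X_b$, where $\bar X_b=\frac1m\sum_iX_{b,i}$. Thus $\|\bar g\|\le\kappa$, the minimiser of $F$ is $\bar g/\kappa$, and

$$F(\theta)-\min F=\frac{\|\kappa\theta-\bar g\|^2}{4\kappa}.$$

Suppose that $\theta=\mathcal A(D)$ has expected excess risk at most $\kappa/96$. Let $Y_b$ be block $b$ of $\frac{n\sqrt q}{mk}\kappa\theta$, clipped to $[-1,1]^q$. Then

$$\sum_b\mathbb E\|Y_b-\bar X_b\|^2\le\frac{n^2q}{m^2k^2}\cdot\frac{\kappa^2}{24}=\frac{Kq}{24}.$$

Moreover, $\mathbb E\|\bar X_b-p_b\|^2=2q/(3m)\le q/24$. It follows that $\sum_b\mathbb E\|Y_b-p_b\|^2\le Kq/6$.

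*Tracing.* Apply Lemma 2 to each of the $Kq$ coordinates, treating the other coordinates as independent randomness. Summing gives

$$\sum_{b,i}\mathbb E\langle Y_b-p_b,\ X_{b,i}-p_b\rangle\ge Kq/6 .$$

Hence, for some $b$ and $i$, the variable $Z=\langle Y_b-p_b,X_{b,i}-p_b\rangle$ has mean at least $q/(6m)$. Put $a=q/(12m)$. Since $Z\le4q$,

$$\Pr[Z>a]\ge\frac1{48m}\ge\frac1{48n}.\tag{5}$$

Now replace the $k$ copies of $X_{b,i}$ in $D$ by $k$ copies of a fresh draw with mean $p_b$. Define $Z'$ like $Z$, using the new output and the original $X_{b,i}$. Given $p_b$ and the new output, $Z'$ is a sum of $q$ independent centred terms, each with range at most 4. By Hoeffding's inequality,

$$\Pr[Z'>a]\le e^{-a^2/(8q)}=e^{-\lambda}.$$

The two datasets differ by at most $2k$ insertions and deletions, and $2k\varepsilon\le\lambda/2$. Group privacy, applied conditionally on all the drawn vectors, gives

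$$\Pr[Z>a]\le e^{2k\varepsilon}\big(e^{-\lambda}+2k\sqrt\delta\big)\le3ne^{-\lambda/2}<\frac1{48n}.$$

This contradicts (5), so $\mathcal R\ge\kappa/96$.

*The size of $\kappa$.* By the definition of $K$,

$$\kappa^2\ge\frac12\min\Big\{\frac{dk^2}{1152\lambda n^2},\ \frac{mk}n\Big\}.\tag{6}$$

If $k=\lfloor n/16\rfloor$, both terms are $\Omega(1)$, because $d\ge\lambda$. Otherwise $k=\Theta(\Lambda/\varepsilon)$, and the first term is $\Theta(d\Lambda/(\varepsilon n)^2)$.

For the second term, maximality of $m$ implies that either $mk\ge n/2$ or $m=\Omega\big(\sqrt{\min\{d,I+\Lambda\}/\Lambda}\big)$. Hence

$$\frac{mk}n=\Omega\Big(\min\Big\{1,\ \frac{\sqrt{d\Lambda}}{\varepsilon n},\ \frac{\sqrt{(I+\Lambda)\Lambda}}{\varepsilon n}\Big\}\Big).$$

Substituting into (6) and using $x\ge\min\{1,x^2\}$ for $x\ge0$, we obtain

$$\kappa^2=\Omega\Big(\min\Big\{1,\ \frac{d\Lambda}{(\varepsilon n)^2},\ \frac{\sqrt{(I+\Lambda)\Lambda}}{\varepsilon n}\Big\}\Big).$$

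Taking square roots completes the proof. ∎
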